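# Phantom Priors Characterize Truthful Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are reported by agents who care about their own predictions, a regression rule should give no coalition a reason to lie. For constant predictors, Moulin's theorem describes such rules as medians of the data together with fictitious "phantom" data. Chen, Podimata, Procaccia, and Shah asked for a constructive counterpart in linear regression, for the role of phantoms in it, and for the efficiency of truthful rules on sampled data. This paper treats these questions by reading regularizers as priors on data. First, with at least two covariates, we characterize up to ties the group strategyproof rules that respect the pooling of samples and let any sample be outvoted. They are the empirical risk minimizers of an explicit family of convex losses. No continuity or equivariance is assumed. Second, each such rule is a Bayesian rule with one diffuse phantom per observation, whereas finitely many point phantoms do not suffice. Third, for labels in $[0,1]$, the asymptotic minimax excess squared risk of truthful regression is exactly $1/16$ in every dimension, and a uniform prior attains it.

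## I. Introduction

### A. Background

In linear regression, an observation $\xi=(a,y)$ consists of a feature $a\in\mathbb R^d\times\{1\}$ and a response $y\in\mathbb R$. A decision $x\in\mathbb R^p$, where $p=d+1$, predicts $\langle a,x\rangle$. In the strategic setting of [3]–[5], features are public. Each response is reported by an agent who wants the prediction at her feature to be near her true response. Least squares rewards exaggeration in this setting, so other rules are needed.

### B. Problem Statement

A **sample** $S$ is a finite multiset of observations. It is **full** if its features span $\mathbb R^p$. A **rule** $T$ maps every full sample to a decision. Chen et al. [5] close their paper with the following questions, among others.

1. Is there a constructive characterization of the strategyproof or group strategyproof rules? They regard this as perhaps their most ambitious question.
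2. Do phantom observations enter such a characterization, and how many are needed for $n$ data points?
3. How efficient can a truthful rule be when the data are drawn from a distribution?

### C. Literature Review

For constant predictors, Moulin [2] characterized the anonymous strategyproof rules as medians with phantoms. Jennings et al. [9] studied variable populations, where the phantoms form a distribution. Caragiannis et al. [6] found the worst-case optimal truthful estimators of a bounded mean.

For regression, Perote and Perote-Peña [3] studied truthful line fitting, and Dekel et al. [4] proved that least absolute deviations is group strategyproof. Chen et al. [5] added weights and convex regularizers, introduced generalized resistant hyperplanes, and gave two nonconstructive characterizations. Hossain and Shah [7] obtained strategyproof rules from the equilibria of manipulable ones. Recently, Huang et al. [8] determined the best multiplicative guarantee for squared error, which grows linearly with the dimension.

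### D. Research Gaps and Motivations

These works supply examples of truthful regression rules. To the best of our knowledge, none derives an objective function from truthfulness, and the optimal additive error over all distributions is known only for constant predictors.

We use two ideas of Wang and Wang [1], who do not consider incentives. The first is that a robust solution belongs to a whole set of data distributions, and its worst performance over that set controls its error. The second is that a regularizer can be the expected cost under a prior on data, so that regularized learning minimizes the cost under a mixture $\beta\hat{\mathbb P}+(1-\beta)\hat{\mathbb P}_n$. We show that truthfulness is a robustness property of the first kind, and that it forces an objective of the second kind.

### E. Contributions

1. For $d\ge2$, we answer Question 1 for group strategyproof rules that are consistent in the sense of Definition 3; see Theorem 1.
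2. We answer Question 2 for the same class. Phantom mass $n$ always suffices, but it cannot in general be placed on finitely many points; see Theorem 2 and Example 1.
3. We answer Question 3 for bounded responses, without assuming consistency; see Theorem 3.

### F. Notations, Preliminaries, and Organization

| Notation | Description |
|---|---|
| $S+S'$, $kS$ | union of two samples; $k$ copies of a sample |
| $x$ interpolates $S$ | $\langle a,x\rangle=y$ for all $(a,y)\in S$ |
| $\mathbb P_0$, $\hat{\mathbb P}_n$, $\hat{\mathbb P}$ | true, empirical, and prior data distributions |
| $c(t+)$, $c(t-)$ | right and left limits of $c$ at $t$ |

A preference on $\mathbb R$ is **single-peaked** at $y$ if it strictly decreases with the distance from $y$ on each side of $y$. It need not be symmetric. Section II states the results and Section III discusses their scope. The longer proofs are in the appendices.

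## II. Main Results

Subsection II-A relates truthfulness to robustness. Subsections II-B and II-C give the characterization and its Bayesian form. Subsection II-D treats generalization errors. Comparisons and examples follow in Subsections II-E and II-F.

### A. Concept System of Truthful Regression

**Definition 1 (Group Strategyproofness [5]).** A rule is *group strategyproof* if, for all single-peaked preferences and all reports of the outsiders, no coalition can misreport so that every member weakly prefers her new prediction and some member strictly prefers it. It is *strategyproof* if this holds for single agents. □

**Definition 2 (Sign Robustness).** Given $S$ and $x$, put $t_i=\langle a_i,x\rangle$. The ambiguity set $\mathcal C(S,x)$ consists of all samples obtained by replacing each $y_i$ with $t_i+\theta_i(y_i-t_i)$, where $\theta_i\ge0$. A rule is *sign-robust* if $T(S')=T(S)$ for all $S'\in\mathcal C(S,T(S))$. □

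Sign robustness is a regression analogue of the uncompromisingness of Border and Jordan [12].

**Proposition 1.** *A rule is group strategyproof if and only if it is sign-robust.*

*Proof:* See Appendix A. □

Truthfulness compares only samples with identical features. The next definition connects samples of different composition. It adapts the axioms of Smith [10] and Young [11] from voting theory.

**Definition 3 (Consistency).** A rule is *consistent* if it has the following two properties.

- **Pooling.** If $T(S)=x$, and either $T(S')=x$ or $x$ interpolates $S'$, then $T(S+S')=x$.
- **Outvoting.** If $Z$ has linearly independent features and $S+Z$ is full, then $T(S+kZ)$ interpolates $Z$ for some $k\ge1$. Here $S$ may be empty. □

Pooling says that data agreeing with a fit do not overturn it. Outvoting excludes observations with infinite priority.

### B. Truthfulness and Empirical Risk Minimization

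**Definition 4 (Generalized Absolute Loss).** For each feature $a$, let $c_+(a,\cdot)$ and $c_-(a,\cdot)$ map $\mathbb R$ to $(0,\infty)$, with $c_+(a,\cdot)$ nonincreasing and $c_-(a,\cdot)$ nondecreasing. These *slopes* define

$$
\ell_a(t,y)=\begin{cases}\int_t^y c_+(a,u)\,\mathrm du,& t\le y,\\[2pt] \int_y^t c_-(a,u)\,\mathrm du,& t\ge y,\end{cases}
\qquad
J_S(x)=\sum_{(a,y)\in S}\ell_a(\langle a,x\rangle,y). \tag{1}
$$

The function $J_S$ is convex, and it is coercive when $S$ is full. □

**Theorem 1 (Characterization).** *Let $d\ge2$.*

*(a) For every consistent, group strategyproof rule $T$, there is a generalized absolute loss such that $T(S)\in\operatorname{argmin}J_S$ for every full sample $S$.*

*(b) Apart from their values at discontinuities, the slopes are unique up to one common positive factor.*

*(c) Conversely, for every generalized absolute loss, the minimizer of least Euclidean norm defines a consistent, group strategyproof rule. So does the lexicographically first minimizer.*

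*Proof:* See Appendix B. Along each line of decisions the rule is a weighted vote, and comparing lines identifies the weights as directional derivatives of one convex function. □

**Corollary 1.** *Under the hypotheses of Theorem 1(a), suppose also that, for all $v$, adding $\langle a_i,v\rangle$ to each $y_i$ adds $v$ to the output. Then the slopes do not depend on $t$. That is, $T$ is a quantile regression whose weight and quantile level may depend on the feature.*

*Proof:* See Appendix C. □

### C. Bayesian Form of Truthful Rules

Given slopes $c_\pm$, define

$$
G_a(t)=\int_0^t\big(c_+(a,u)+c_-(a,u)\big)\,\mathrm du,\qquad Q_a(t)=\frac{c_-(a,t)}{c_+(a,t)+c_-(a,t)}.
$$

The function $Q_a$ is nondecreasing. At its continuity points it is therefore the distribution function of a law $\hat{\mathbb P}_a$ on $[-\infty,\infty]$. Define the cost

$$
h(x,(a,y))=\int_0^{\langle a,x\rangle}\operatorname{sgn}(u-y)\,\mathrm dG_a(u).
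$$

For finite $y$, this is the absolute deviation $|G_a(\langle a,x\rangle)-G_a(y)|$ up to a term free of $x$.

**Theorem 2 (Phantom Representation).** *For a sample $S$ of size $n$, let $\hat{\mathbb P}$ draw a uniform index $i$ and attach to $a_i$ a response drawn from $\hat{\mathbb P}_{a_i}$. Then $J_S(x)/n$ differs by a constant from*

$$
\mathbb E_{\frac12\hat{\mathbb P}+\frac12\hat{\mathbb P}_n}\,h(x,\xi). \tag{2}
$$

*Hence, for $d\ge2$, every consistent, group strategyproof rule minimizes an objective of the form (2).*

*Proof:* By Fubini's theorem, the contribution of $(a,y)$ and its phantom to $n$ times (2) is

$$
\frac12\int_0^{\langle a,x\rangle}\big[\operatorname{sgn}(u-y)+2Q_a(u)-1\big]\big(c_+(a,u)+c_-(a,u)\big)\,\mathrm du .
$$

Including the factor $\frac12$, the integrand is $c_-(a,u)$ for $u>y$ and $-c_+(a,u)$ for $u<y$. The integral is thus $\ell_a(\langle a,x\rangle,y)-\ell_a(0,y)$. □

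**Remark 1.** The mixture in (2) is the posterior mean of a Dirichlet process [14] with base measure $\hat{\mathbb P}$ and concentration $n$. So (2) is the Bayesian model of [1] with $\beta=\frac12$. Each agent brings one unit of phantom mass, located at her own feature and independent of her report. □

### D. Phantom Priors and Generalization Error

In this subsection, responses lie in $[0,1]$, $d\ge0$ is arbitrary, and rules are also defined on samples that are not full. For $U$ uniform on $[0,1]$ and $t\in[0,1]$, we have $\mathbb E|t-U|=(t-\frac12)^2+\frac14$. Extending this regularizer to all $t$ gives the **uniform-prior rule**

$$
\hat x\in\operatorname*{argmin}_x\ \sum_{i=1}^n\Big[\,|\langle a_i,x\rangle-y_i|+\big(\langle a_i,x\rangle-\tfrac12\big)^2\Big], \tag{3}
$$

with ties broken by least norm. It is group strategyproof by [5, Thm. 1], which covers the absolute loss plus any convex regularizer under strictly convex tie-breaking.

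Let $R(x)$ and $\hat R_n(x)$ be the mean squared errors under $\mathbb P_0$ and $\hat{\mathbb P}_n$. Let $R^c(x)$ be the mean squared error under $\mathbb P_0$ after predictions are clipped to $[0,1]$.

**Theorem 3 (Minimax Excess Risk).**

*(a) For every sample, $\hat R_n(\hat x)-\min\hat R_n\le\frac1{16}$. The same holds if the linear functions are replaced by any convex class that contains the constant $\frac12$ and in which (3) has a minimizer.*

*(b) For every $\mathbb P_0$ and $n$ i.i.d. observations,*

$$
\mathbb E R^c(\hat x)-\inf R\le\frac1{16}+\frac{3p}{n+1}.
$$

*(c) No strategyproof rule improves the constant in (a) when $n$ is even. Moreover, every strategyproof rule $T$ satisfies, for all $\eta\in(0,\frac12)$,*

$$
\sup_{\mathbb P_0}\big[\mathbb E R^c(T(S))-\inf R\big]\ge\Big(\frac14-\frac\eta2\Big)^2\big(1-e^{-2n\eta^2}\big).
$$

*Consequently, the minimax excess risk tends to $\frac1{16}$ whenever $p/n\to0$.*

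*Proof:* See Appendix D. Part (a) bounds the excess error over all samples of $\mathcal C(S,\hat x)$ with responses in $[0,1]$, in the spirit of the robustness measures of [1]. □

### E. Comparisons With Existing Literature

*1) Characterizations.* The characterizations in [5] apply to arbitrary strategyproof rules but do not produce them. Theorem 1 assumes consistency and returns a convex program that is essentially unique. The separation argument in its proof follows [10], [11]. The new work is to reconcile the votes held on different lines, which has no counterpart in [2], [9]. Absolute losses on a transformed scale are familiar from quantile elicitation [13].

*2) Efficiency.* The guarantee in [8] is multiplicative and necessarily depends on the dimension. Theorem 3 is additive and makes no assumption on the features. The constant $\frac1{16}$ and evenly spread phantoms come from the theory of constant predictors [6]. What is new is that arbitrary convex classes containing $\frac12$ cost nothing more. The optimality conditions of (3) also describe the equilibria of least squares with reports in $[0,1]$, as studied in [7]. Part (a) therefore bounds the additive loss at those equilibria.

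*3) Quantile regression.* Theorem 1(c) includes quantile regression, although the arXiv version of [5] reports an example against its strategyproofness. Up to scale and a constant, the quantile loss is the absolute loss plus a linear regularizer. Our conclusion thus agrees with [5, Thm. 1].

### F. Concrete Examples

**Example 1 (Finitely Many Phantoms Do Not Suffice).** Let $s(t)=1/(1+e^{-t})$, $c_-(a,t)=s(t)$, and $c_+(a,t)=s(-t)$. This is the ordinary absolute loss with logistic phantoms.

Take the observations $(a_1,2)$, $(a_2,y)$, and $(\frac{a_1+a_2}2,-1)$, with $a_1\ne a_2$ and $y\in[-1,0]$. Add $p-2$ observations that make the sample full. The optimality conditions show that the fit interpolates $(a_2,y)$ and that its prediction $t\in(0,2)$ at $a_1$ solves

$$
2s(-t)=s\big((t+y)/2\big).
$$

Suppose $t$ were affine in $y$ on an interval. By analyticity, the identity would extend to all real $y$. A zero slope would make only the left side constant, and a nonzero slope would let the left side exceed $1$. Both are impossible.

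In contrast, weighted least absolute deviations with finitely many phantom points and least-norm tie-breaking is piecewise affine in the responses. It cannot reproduce this rule, even for $n=d+2$. □

**Example 2 (A Nonlinear Scale).** The slopes $c_\pm(a,t)=e^{\mp t}$ give the scale $G_a(t)=2\sinh t$. The jump of the derivative of the loss at $t=y$ depends on $y$. Hence this loss is not a weighted absolute loss plus a regularizer, yet it is truthful by Theorem 1(c). □

## III. Discussions and Conclusions

For consistent rules, Moulin's description survives in regression: a truthful rule minimizes absolute deviations, on a suitable scale, from the data mixed with a prior. With bounded responses, the uniform prior is asymptotically minimax.

The characterization has limits. It assumes group strategyproofness and consistency, and it does not describe every admissible way of breaking ties. Its proof uses three non-collinear features, so it does not cover $d=1$. The characterization of arbitrary strategyproof mechanisms on one fixed design is not settled here. All lower bounds concern rules as defined in Subsection I-B, which are deterministic and anonymous.

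## Appendix A: Proof of Proposition 1

Suppose an agent changes her report from $y$ to $y'$, and her prediction changes from $t$ to $t'$. If $(t'-t)(y-t)>0$, some preference with peak $y$ ranks $t'$ above $t$. Strategyproofness therefore gives

$$
(t'-t)(y-t)\le0,\qquad (t-t')(y'-t')\le0. \tag{4}
$$

Let $T$ be group strategyproof. It suffices to move one response at a time, say from $y>t$ to $y'\ge t$. The first inequality in (4) excludes $t'>t$, and the second excludes $t'<t$. If the decision changed, fullness would give another agent whose prediction changed. For a suitable preference she strictly prefers one of the two outcomes. The two agents could then manipulate from one profile to the other. Hence the decision is unchanged.

Conversely, let $T$ be sign-robust. Suppose a coalition changes $S$ to $S'$, with outputs $x$ and $x'$, and no member is worse off. Form $S''$ by giving each member the response $\langle a_i,x'\rangle$. Clearly $S''\in\mathcal C(S',x')$. Each member's prediction either stayed fixed or moved in the direction of her true response, so also $S''\in\mathcal C(S,x)$. Thus $x=T(S'')=x'$, and nobody gains. □

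## Appendix B: Proof of Theorem 1

### 1) Efficiency

Call $T$ *exact* if $T(S)=x$ whenever $x$ interpolates the full sample $S$. A consistent rule is exact. Indeed, choose $Z\subseteq S$ with $p$ independent features. Outvoting gives $T(kZ)=x$ for some $k$, and pooling gives first $T(Z)=T(kZ)$ and then $T(S)=x$.

An *elemental fit* of $S$ is a decision interpolating $p$ of its observations with independent features.

**Lemma 1.** *Let $T$ be exact and sign-robust, and let $x=T(S)$.*

*(i) For every $\delta\ne0$, some $(a,y)\in S$ has $\langle a,\delta\rangle\ne0$ and $\langle a,\delta\rangle(y-\langle a,x\rangle)\le0$.*

*(ii) The decision $x$ is a convex combination of elemental fits. In particular, it interpolates every observation whose removal would make $S$ not full.*

*Proof:* If (i) failed, the sample with responses $\langle a_i,x+\delta\rangle$ would lie in $\mathcal C(S,x)$. Its output would be both $x$ and $x+\delta$.

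For (ii), consider the polyhedron of decisions whose $i$th residual is a nonnegative multiple of the $i$th residual of $x$, for every $i$. It contains $x$. A recession direction $-\delta\ne0$ would contradict (i). So it is a polytope, and its vertices are elemental fits. □

In Steps 2–6, $T$ is consistent and sign-robust.

### 2) The Rule Votes Along Each Line

Call a direction $\delta$ *tilting* if its first $d$ coordinates are not all zero. The features orthogonal to such a $\delta$ span $\delta^\perp$. An *anchor* of the line $L=x+\mathbb R\delta$ is an observation $(a,\langle a,x\rangle)$ with $\langle a,\delta\rangle=0$. Every point of $L$ interpolates every anchor.

Let $S$ contain a feature not orthogonal to $\delta$. Applying outvoting to $p-1$ independent anchors gives a sample $Y$ of anchors with $T(S+Y)\in L$. Define

$$
T_L(S)=T(S+Y).
$$

This does not depend on $Y$, because for another choice $Y'$ pooling gives $T(S+Y)=T(S+Y+Y')=T(S+Y')$. The map $T_L$ ignores anchors and equals $T(S)$ when $T(S)\in L$. It inherits sign robustness and pooling.

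Identify $x+u\delta$ with $u$. An observation whose feature is not orthogonal to $\delta$ is interpolated at a unique $u$, called its *ideal point*. For a sample of such observations, Lemma 1(i) places $T_L(S)$ between the smallest and largest ideal points. An observation is a *supporter* if its ideal point is positive and an *opponent* otherwise. The sample *passes* at $(x,\delta)$ if $T_L(S)>0$ and *fails* otherwise.

**Lemma 2.** *Fix $x$, a tilting $\delta$, and a finite set $B$ of features not orthogonal to $\delta$. Each $a\in B$ has a positive supporter weight and a positive opponent weight with the following property. A sample with features in $B$ passes if its supporters outweigh its opponents, and fails if its opponents outweigh its supporters. The weights are unique up to a common factor.*

*Proof:* Let $w$ count the supporters and opponents at each feature.

*Passing depends only on $w$.* Suppose $S$ passes and $S'$ fails with the same counts. Combine the supporters of $S$ with the opponents of $S'$. The result lies in both $\mathcal C(S,T_L(S))$ and $\mathcal C(S',T_L(S'))$, which is impossible.

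*The passing counts and the failing counts are each closed under addition.* Let $S_v(w)$ place supporters at ideal point $v>0$ and opponents at $0$. If $w$ and $w'$ fail, then $S_1(w)$ and $S_1(w')$ both have output $0$. So does their union.

If both pass, let the outputs of $S_1(w)$ and $S_1(w')$ be $v$ and $v'$, with $0<v\le v'\le1$. By sign robustness, $S_v(w)$ has output $v$. So does $S_v(w')$: a smaller output would persist when its supporters moved to $1$, contradicting $v'\ge v$. Pooling shows that $w+w'$ passes.

*Separation.* The convex hulls of the two sets of counts are disjoint. Otherwise a common point could be written with rational coefficients, and clearing denominators would give a count that both passes and fails. Hence some $\lambda\ne0$ separates the sets. Both are closed under positive integer multiples, so $\lambda^\top w\ge0$ on passing counts and $\lambda^\top w\le0$ on failing counts.

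A lone supporter passes and a lone opponent fails. So the supporter coordinates of $\lambda$ are nonnegative and the opponent coordinates are nonpositive. Now apply outvoting to one observation together with $p-1$ anchors. Enough copies of any supporter defeat any one opponent, and conversely. Therefore one nonzero coordinate forces all coordinates to be nonzero. Take their absolute values as weights.

The ratio of a supporter weight to an opponent weight equals the supremum of $k'/k$ such that $k$ of these supporters pass against $k'$ of these opponents. This proves uniqueness. □

### 3) The Weights Are Local

**Lemma 3.** *Let $\langle a,\delta\rangle$ and $\langle a',\delta\rangle$ be nonzero and distinct. Up to a common factor, the four weights at $a,a'$ depend on $(x,\delta)$ only through $\langle a,x\rangle$, $\langle a',x\rangle$, $\langle a,\delta\rangle$, and $\langle a',\delta\rangle$.*

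*Proof:* Let $(x,\delta)$ and $(\tilde x,\tilde\delta)$ give the same four numbers, and call their lines $L$ and $\tilde L$. Fix one kind of supporter and one kind of opponent with features in $\{a,a'\}$. Let $\rho$ and $\tilde\rho$ be their weight ratios on the two lines.

Suppose $\tilde\rho<\rho$, and choose rationals $\tilde\rho<r_1<r_2<\rho$. Let $S_j$ contain $r_j$ opponents per supporter. Then $S_2$ passes on $L$ and $S_1$ fails on $\tilde L$. Placing the opponents at ideal point $0$, we have

$$
T_L(S_2)=x+v\delta\ \text{ for some }v>0,\qquad T_{\tilde L}(S_1)=\tilde x .
$$

Some affine combination $b$ of $a$ and $a'$ is orthogonal to $\delta$. It is a feature, and $z=(b,\langle b,x\rangle)$ anchors both lines. Complete $z$ to $p-1$ independent anchors of $L$ by a sample $Y$. For some $k$, the sample $W=S_2+kz$ satisfies $T(W+kY)=x+v\delta$.

The features of $W$ span the same plane as $a,a'$, and the $p-2$ features of $Y$ complete this plane to $\mathbb R^p$. By Lemma 1(ii), $T(NW+Y)$ interpolates $Y$ for every $N\ge1$. Pooling then gives

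$$
T(NW+Y)=T(NW+NkY)=x+v\delta .
$$

In the same way, $T(N\tilde W+\tilde Y)=\tilde x$ for all $N$, where $\tilde W=S_1+\tilde kz$ and $\tilde Y$ consists of anchors of $\tilde L$.

Consider the vote at $(\tilde x,\delta')$, where $\delta'=x+v\delta-\tilde x$. On $a$ and $a'$, the direction $\delta'$ acts as $v\delta$. It is therefore tilting, and the observations of $S_1$ and $S_2$ keep their roles. The observation $z$, and any observation of $Y$ or $\tilde Y$ orthogonal to $\delta'$, anchors the new line and can be ignored.

Let $\rho'$ be the weight ratio in this vote. Since $NS_2+Y$ passes for all $N$, Lemma 2 gives $r_2\le\rho'$. Since $NS_1+\tilde Y$ fails for all $N$, it gives $r_1\ge\rho'$. This contradicts $r_1<r_2$. By symmetry $\rho=\tilde\rho$. These ratios determine the four weights up to scale. □

### 4) The Weights Factorize

Call $\delta$ *generic* for a finite set $B$ of at least two features if the numbers $|\langle a,\delta\rangle|$, $a\in B$, are nonzero and distinct. Generic directions are tilting.

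**Lemma 4.** *There are positive functions $F^\pm(a,t)$, $O^\pm(a,t)$, and $\chi(m)$, with $\chi(1)=1$, such that for all $B$, all $x$, and all generic $\delta$ the weights can be taken to be*

$$
F^{\sigma}(a,t)\,\chi(m)\ \text{ for a supporter},\qquad O^{-\sigma}(a,t)\,\chi(m)\ \text{ for an opponent}. \tag{5}
$$

*Here $t=\langle a,x\rangle$ and $\langle a,\delta\rangle=\sigma m$, with $\sigma=\pm1$ and $m>0$.*

In (5), the superscript is the direction in which the observation pulls its prediction.

*Proof:* A *state* $\alpha$ specifies a feature, a prediction $t$, a sign $\sigma$, and a role. Take two states with distinct features and give them speeds $m\ne m'$. Rescaling $\delta$ by a positive number does not alter the vote. By Lemma 3, the logarithm of their weight ratio is therefore a function $\phi_{\alpha\alpha'}(\log(m/m'))$. It satisfies $\phi_{\alpha'\alpha}(z)=-\phi_{\alpha\alpha'}(-z)$.

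Three non-collinear features are linearly independent, so their predictions and speeds can be prescribed simultaneously. For such features,

$$
\phi_{\alpha\alpha'}(z)+\phi_{\alpha'\alpha''}(z')=\phi_{\alpha\alpha''}(z+z')\qquad(z,\ z',\ z+z'\ne0). \tag{6}
$$

Because $d\ge2$, every pair extends to such a triple. Fix $s$ and $z\notin\{0,-s\}$. For all but finitely many $z'$, (6) gives

$$
\phi_{\alpha\alpha'}(z+s)-\phi_{\alpha\alpha'}(z)=\phi_{\alpha'\alpha''}(z'+s)-\phi_{\alpha'\alpha''}(z').
$$

The left side is thus a function $A_{\alpha\alpha'}(s)$ of $s$ alone. It follows that $A_{\alpha\alpha'}$ is additive, that $\phi_{\alpha\alpha'}=\kappa_{\alpha\alpha'}+A_{\alpha\alpha'}$ for a constant $\kappa_{\alpha\alpha'}$, and that $A_{\alpha\alpha'}=A_{\alpha'\alpha''}$.

For states $\gamma,\gamma'$ with features in general position, $A_{\alpha\alpha'}=A_{\alpha'\gamma}=A_{\gamma\gamma'}$. Any two pairs can be linked to the same $(\gamma,\gamma')$ in this way. So one function $A$ serves all pairs.

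Given finitely many states, choose $\gamma$ whose feature lies on no line through two of their distinct features. By (6), $\kappa_{\alpha\alpha'}=\kappa_{\alpha\gamma}-\kappa_{\alpha'\gamma}$ for all pairs among them with distinct features. Hence $\kappa$ sums to zero around every closed chain of states in which consecutive features differ. Therefore $\kappa_{\alpha\alpha'}=\kappa_\alpha-\kappa_{\alpha'}$ for some numbers $\kappa_\alpha$. Define $F^\pm$ and $O^\pm$ by the values $e^{\kappa_\alpha}$, and put $\chi(m)=e^{A(\log m)}$. □

### 5) The Factors Are Monotone

**Lemma 5.** *If $\tilde t-t$ has sign $\sigma$, then $O^\sigma(a,t)\ge F^\sigma(a,t)\ge O^\sigma(a,\tilde t)$.*

*Proof:* Write

$$
D(a;t,\tilde t)=\log\frac{F^\sigma(a,t)}{O^\sigma(a,\tilde t)},\qquad E(a,t,\sigma)=\log\frac{O^\sigma(a,t)}{F^\sigma(a,t)},
$$

where $\sigma=\operatorname{sgn}(\tilde t-t)$ in $D$. We first show that, for $a\ne a'$,

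$$
D(a;t,\tilde t)+D(a';t',\tilde t')\ge0,\qquad E(a,t,\sigma)+E(a',t',\sigma')\ge0. \tag{7}
$$

The first inequality is claimed when $m=|\tilde t-t|$ and $m'=|\tilde t'-t'|$ are distinct and positive.

For the first, let $\sigma'=\operatorname{sgn}(\tilde t'-t')$. Let $x$ predict $(t,\tilde t')$ at $(a,a')$, and let $x+\delta$ predict $(\tilde t,t')$. Take $k$ copies of $(a,\tilde t)$ and $k'$ copies of $(a',\tilde t')$, and put $r=k'\chi(m')/(k\chi(m))$. If

$$
\frac{F^\sigma(a,t)}{O^{\sigma'}(a',\tilde t')}<r<\frac{O^\sigma(a,\tilde t)}{F^{\sigma'}(a',t')},
$$

the sample fails both at $(x,\delta)$ and at $(x+\delta,-\delta)$. Its output on the line would satisfy $u\le0$ and $u\ge1$. The possible values of $r$ are dense in $(0,\infty)$, so this interval is empty, as claimed.

For the second, let $x$ predict $(t,t')$. Choose a generic $\delta$ whose inner products with $a,a'$ are $\sigma m$ and $-\sigma'm'$. Take $k$ copies of $(a,t+\sigma)$ and $k'$ copies of $(a',t'+\sigma')$. If

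$$
\frac{O^\sigma(a,t)}{F^{\sigma'}(a',t')}<r<\frac{F^\sigma(a,t)}{O^{\sigma'}(a',t')},
$$

the sample passes at both $(x,\delta)$ and $(x,-\delta)$, which is impossible. This proves (7).

Next, for every $a'$ and $N$,

$$
\sum_{j=1}^N\Big[D\big(a';\tfrac{j-1}N,\tfrac jN\big)+E\big(a',\tfrac jN,+\big)\Big]=\log\frac{F^+(a',0)}{F^+(a',1)}. \tag{8}
$$

By (7), $E$ takes negative values at no more than one feature. Suppose $D$ takes the value $-\eta<0$ at some feature $a$. Choose $a'\ne a$ at which $E\ge0$. For large $N$, (7) makes the left side of (8) at least $N\eta$, a contradiction. So $D\ge0$ everywhere.

If $E$ took the value $-\eta<0$ at $a$, then $E\ge\eta$ at any $a'\ne a$. This contradicts (8) in the same way. □

Define $c_\pm=F^\pm$. By Lemma 5, these are slopes as in Definition 4. Omitting the feature, we also have

$$
c_+(t+)\le F^+(t)\le O^+(t)\le c_+(t-),\qquad c_-(t-)\le F^-(t)\le O^-(t)\le c_-(t+). \tag{9}
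$$

### 6) The Weights Are Linear in the Speed

**Lemma 6.** *$\chi(m)=m$ for all $m>0$.*

*Proof:* Extend $\chi$ to an odd function on $\mathbb R\setminus\{0\}$. Take $a_1\ne a_2$ and $a_3=(a_1+a_2)/2$. Let $B$ consist of these and $p-2$ further features that complete the rank. Monotone functions have countably many discontinuities. We can therefore choose $t_1,t_2$ and $t_3=(t_1+t_2)/2$ so that both $c_\pm(a_j,\cdot)$ are continuous at $t_j$ for each $j$. Write $c_{j\pm}=c_\pm(a_j,t_j)$ and $\theta_j=c_{j+}/(c_{j+}+c_{j-})\in(0,1)$.

We claim that the vectors $(\chi(\langle a_j,\delta\rangle))_{j=1}^3$, for generic $\delta$, do not span $\mathbb R^3$. Suppose that three directions give a basis. Put $(e_1,e_2,e_3)=(0,0,1)$. Form a sample with the $N$ responses

$$
t_j+\frac1N\Big(\frac iN-\theta_j+e_j\Big),\qquad i=1,\dots,N,
$$

at each $a_j$, and one response $0$ at each further feature. Let $x_N$ be its output. By Lemma 1(ii), $x_N$ interpolates the further observations and $\langle a_j,x_N\rangle\to t_j$.

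Let $b_j$ be the fraction of responses at $a_j$ strictly below the prediction. At most one response there equals the prediction. The sample fails at $(x_N,\delta)$ for every generic $\delta$. Divide its vote by $N$ and use (5) and (9). For each fixed $\delta$, this gives

$$
\sum_{j=1}^3\big[(1-b_j)c_{j+}-b_jc_{j-}\big]\,\chi(\langle a_j,\delta\rangle)\le o(1).
$$

Applying this to the three directions and their negatives shows that each bracket tends to zero. Hence $b_j\to\theta_j$, and so

$$
\langle a_j,x_N\rangle=t_j+\frac{e_j+o(1)}N .
$$

This contradicts $a_3=(a_1+a_2)/2$ and proves the claim.

There is consequently a nonzero triple $(\mu_1,\mu_2,\mu_3)$ with

$$
\mu_1\chi(v_1)+\mu_2\chi(v_2)+\mu_3\chi\big(\tfrac{v_1+v_2}2\big)=0
$$

for all $(v_1,v_2)$ outside finitely many lines through the origin. Add the same identity with $v_2$ replaced by $-v_2$. If $\mu_3=0$, this gives $\mu_1=0$ and then $\mu_2=0$. So $\mu_3\ne0$, and there is a constant $K$ with

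$$
\chi(u)+\chi(u')=K\chi(u+u')
$$

outside finitely many lines through the origin.

Apply this also to $(u+u',-u')$ with $u,u'>0$, and add the two identities. We obtain $(1-K)\big(\chi(u)+\chi(u+u')\big)=0$, so $K=1$. The exceptional lines can now be removed. For any $u,u'>0$ and all but finitely many $w>0$,

$$
\chi(u+u')+\chi(w)=\chi(u+u'+w)=\chi(u)+\chi(u')+\chi(w).
$$

A positive additive function on $(0,\infty)$ is increasing and hence linear. Finally, $\chi(1)=1$. □

### 7) Completion of the Proof

*Part (a).* Let $x=T(S)$, and let $\delta$ be generic for the features of $S$. The sample fails at $(x,\delta)$, so its opponents weigh at least as much as its supporters.

Use the weights (5) with $\chi(m)=m$. By (1) and (9), the one-sided derivative of a supporter's loss along $\delta$ is at least minus its weight. The derivative of an opponent's loss is at least its weight. Therefore $J_S'(x;\delta)\ge0$. Generic directions are dense, and the directional derivative of a finite convex function is continuous in the direction. Hence $x$ minimizes $J_S$.

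*Part (b).* Take any loss that represents $T$. Anchors have zero loss on $L$, so $T_L(S)$ minimizes $J_S$ over $L$. Let $a\ne a'$, and let $t,t'$ be continuity points of the respective slopes. Choose $x$ predicting $(t,t')$ and $\delta$ with distinct positive speeds $m,m'$.

For $k$ copies of $(a,t+1)$ and $k'$ copies of $(a',t'-1)$, the derivative of $J_S$ at $x$ along $\delta$ is

$$
k'm'c_-(a',t')-km\,c_+(a,t).
$$

The sample passes if this is negative and fails if it is positive. So $T$ determines every ratio $c_+(a,t)/c_-(a',t')$, which proves uniqueness up to one factor.

*Part (c).* The rule is clearly exact. Let $x=T(S)$ and $S'\in\mathcal C(S,x)$. For all $x'$ near $x$,

$$
J_{S'}(x')-J_{S'}(x)\ge J_S(x')-J_S(x). \tag{10}
$$

Indeed, a response that stays strictly on its side has unchanged loss increments near the prediction. A response moved onto the prediction keeps its positive increments, and its negative increments become positive.

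By (10) and convexity, $x$ minimizes $J_{S'}$. Suppose the tie-breaking preferred another minimizer of $J_{S'}$. It would then prefer to $x$ every other point of the segment joining them. By (10), the points of that segment near $x$ also minimize $J_S$. This contradicts $x=T(S)$. So $T$ is sign-robust, and Proposition 1 applies.

For pooling, $x$ minimizes both $J_S$ and $J_{S'}$. The minimizers of their sum thus form a subset of $\operatorname{argmin}J_S$ that contains $x$. The tie-breaking again selects $x$.

For outvoting, Lemma 1(ii) confines $T(S+kZ)$ to a compact set independent of $k$. The function $J_S$ is Lipschitz near that set. Suppose the output misses some $(a,y)\in Z$. Move the prediction at $a$ toward $y$ at unit speed, along a fixed direction orthogonal to the other features of $Z$. Then $J_{kZ}$ decreases at rate at least $k\min\{c_+(a,y),c_-(a,y)\}$. For large $k$ this contradicts optimality. □

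## Appendix C: Proof of Corollary 1

By equivariance, $T$ also minimizes the loss with slopes $c_\pm(a,t+\langle a,v\rangle)$. Theorem 1(b) gives

$$
c_\pm(a,t+\langle a,v\rangle)=K(v)\,c_\pm(a,t)
$$

for each $a$ and all but countably many $t$. If $v$ is tilting, a feature orthogonal to $v$ shows that $K(v)=1$. For a fixed $a$, every real number equals $\langle a,v\rangle$ for some tilting $v$. The monotone functions $c_\pm(a,\cdot)$ are therefore constant. □

## Appendix D: Proof of Theorem 3

*Part (a).* Let $t$ be the vector of fitted values and $V$ the convex set of attainable prediction vectors. The optimality conditions of (3) give $b\in[0,1]^n$, with $b_i=1$ if $y_i>t_i$ and $b_i=0$ if $y_i<t_i$, such that $g=b-t$ satisfies

$$
\langle g,f-t\rangle\le0\qquad\text{for all } f\in V. \tag{11}
$$

Thus $t$ is the point of $V$ nearest to $b$. Comparing with the constant $\frac12$ gives $\|g\|^2\le n/4$.

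Since $y_i\in[0,1]$, we can write $y_i-t_i=z_ig_i$ with $z_i\in[0,1]$. For $f\in V$ and $\Delta=f-t$, (11) yields

$$
\|y-t\|^2-\|y-f\|^2=\langle g,\Delta\rangle+\sum_i\big[(2z_i-1)g_i\Delta_i-\Delta_i^2\big]\le\frac{\|g\|^2}4\le\frac n{16}.
$$

*Part (b).* Fit (3) to $n+1$ observations, with $t,b,g$ as above. Now $V$ is a subspace, so $g\perp V$. Let $H$ be the orthogonal projection onto $V$.

Fix $i$, and let $t'\in V$ be the predictions of the fit that omits observation $i$. Its optimality conditions give $g'\perp V$, with $g'_i=0$ and $g'_j=b'_j-t'_j$ for $j\ne i$. Put $e=t'-t$. The sign conditions imply $(b_j-b'_j)e_j\ge0$. Using $\langle g-g',e\rangle=0$ and $e_i^2\le H_{ii}\|e\|^2$, we obtain

$$
-g_ie_i\ge\sum_{j\ne i}e_j^2\ge\Big(\frac1{H_{ii}}-1\Big)e_i^2. \tag{12}
$$

We claim that omitting $i$ raises its clipped squared error by at most $3H_{ii}$. There are three cases.

- If $H_{ii}>\frac13$, the claim holds because that error is at most $1$.
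- If $H_{ii}\le\frac13$ and $t_i\notin[0,1]$, then $g_i$ points toward $[0,1]$. By (12), $e_i$ is zero or points away from $[0,1]$. The clipped prediction is unchanged.
- Otherwise $|g_i|\le1$, and (12) gives $|e_i|\le\frac32H_{ii}$. The clipped squared error is $2$-Lipschitz in the prediction.

Clipping does not increase the squared error, and $\sum_iH_{ii}\le p$. By exchangeability and part (a),

$$
\mathbb ER^c(\hat x)\le\frac{\mathbb E\|y-t\|^2+3p}{n+1}\le\mathbb E\min\hat R_{n+1}+\frac1{16}+\frac{3p}{n+1}.
$$

Finally, $\mathbb E\min\hat R_{n+1}\le\inf R$.

*Part (c).* Give all agents the same feature. The excess error is then the squared distance from the prediction to the mean response. Let $\tau(k)$ be the prediction when $k$ agents report $1$ and the others report $0$. By (4), $\tau$ is nondecreasing. Hence either $\tau(k)\ge\frac12$ for all $k\ge n/2$, or $\tau(k)\le\frac12$ for all $k\le n/2$. The two cases are symmetric under $y\mapsto1-y$, so assume the first.

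Replace the reports $1$ by $\frac12$ one at a time. By the second inequality in (4), the prediction never falls below $\frac12$. Thus it is at least $\frac12$ whenever all responses lie in $\{0,\frac12\}$ and at least half of them equal $\frac12$.

For even $n$ and exactly half, the sample mean is $\frac14$. The empirical excess error is then at least $\frac1{16}$.

Now let $y=\frac12$ with probability $\frac12+\eta$, and $y=0$ otherwise. Its mean is $\frac14+\frac\eta2$. By Hoeffding's inequality, at least half of the responses equal $\frac12$ with probability at least $1-e^{-2n\eta^2}$. On that event the clipped prediction is at least $\frac12$, and off it the excess risk is nonnegative. This proves the stated bound. Taking $\eta=n^{-1/4}$ for large $n$ and combining with (b) gives the limit $\frac1{16}$. □
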